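# On the number of spurious fixed points of the maximum likelihood iteration in quantum tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum likelihood iteration of quantum tomography was recently shown to have spurious fixed points. We ask how many it has for given data. For every informationally complete measurement with rank-one effects in dimension $N$, and for almost all positive data, there are at least $N^{(1-o(1))N}$. The number of pure fixed points of Morse index $j$ is at least the $j$-th Betti number of the complement of a hyperplane arrangement. For exact data from a random state with bounded density we prove the reverse inequality in expectation, up to a constant that depends only on $N$, the density bound and the frame bound of the measurement. With these fixed, $m$ outcomes in general position produce on average $m^{N-1}/(N-1)!+O(m^{N-2})$ pure fixed points, of which only $O(1)$ attract nearby pure states. For effects of arbitrary rank and almost all positive data, we also prove an exact signed count of the fixed points of all ranks.

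## 1 Introduction

In quantum tomography a density matrix is estimated from the frequencies of measurement outcomes. A standard tool for this is the maximum likelihood iteration [7, 10], often used with a step size [6, 15]. Oberender [11] showed that it has fixed points which do not maximize the likelihood. His examples prescribe the fixed point and solve for the data, since the opposite direction is a difficult nonlinear problem. Further examples arise there from starting points of too small a rank.

This leaves open how many spurious fixed points a given data set has. We show that for complete measurements with rank-one effects they are almost always very numerous. For exact data from a random state, the expected number of pure ones is determined, up to a constant independent of the number of outcomes, by the linear dependencies among the measurement vectors. We have found no earlier count of these fixed points.

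### 1.1 Setting and notation

Let $N\ge2$ and $n=N-1$. We write $\mathcal D$ for the density matrices in $\operatorname{Herm}(N)$ and $\mathcal D^r$ for the manifold of those of rank $r$. A measurement consists of nonzero positive semi-definite effects $E_1,\dots,E_m$ with sum $I$, and we put $(T\rho)_i=\operatorname{tr}(E_i\rho)$.

Throughout, the measurement is *informationally complete*, that is, $T$ is injective. We also assume that no two effects are proportional, since such outcomes can be merged. For $S\subseteq\{1,\dots,m\}$ let $\operatorname{rk}S$ be the rank of $\sum_{i\in S}E_i$.

*Data* are vectors $y\in(0,\infty)^m$ with sum one, so every outcome is observed. They are *exact* if $y=T\rho_0$ for a positive definite $\rho_0\in\mathcal D$. For $T\rho>0$ define
$$\mathcal F(\rho)=-\sum_i y_i\ln(T\rho)_i,\qquad R(\rho)=T^*\Big(\frac{y}{T\rho}\Big),\qquad Q(\rho)=I-R(\rho).$$
The iteration with step size $\alpha\in(0,1]$ is
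$$\rho\mapsto\frac{A\rho A}{\operatorname{tr}(A\rho A)},\qquad A=(1-\alpha)I+\alpha R(\rho).\tag{1}$$
The original algorithm is the case $\alpha=1$.

Since $A$ is positive definite and $\operatorname{tr}(A\rho)=1$, the fixed points are the solutions of $Q(\rho)\rho=0$. These are the critical points of $\mathcal F$ on the manifolds $\mathcal D^r$. By strict convexity $\mathcal F$ has a unique minimizer, which is the only fixed point with $Q\succeq0$ (cf. [11, Theorem 3.5]). All other fixed points are *spurious*. For exact data the minimizer is $\rho_0$.

For a fixed point $\rho$ we write $r(\rho)$ for its rank and $\operatorname{ind}(\rho)$ for the Morse index of $\mathcal F$ on $\mathcal D^{r(\rho)}$. The numbers of positive and negative eigenvalues of $Q(\rho)$ are $p(\rho)$ and $q(\rho)$. We call $y$ *regular* if every fixed point is a nondegenerate critical point and $Q(\rho)$ has only simple, nonzero eigenvalues on $\ker\rho$.

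### 1.2 The iteration on pure states

From here until the end of Section 3 the effects have rank one, $E_i=a_ia_i^*$. The pure states with finite $\mathcal F$ form the complement of a hyperplane arrangement,
$$M=\{[x]\in\mathbb{CP}^n: a_i^*x\ne0\text{ for all }i\}.$$
By the Orlik–Solomon theorem [12], the Betti numbers $b_0,\dots,b_n$ of $M$ satisfy
$$(1+t)\sum_j b_jt^j=\pi(t):=\sum_S(-1)^{|S|}(-t)^{\operatorname{rk}S}.\tag{2}$$
If the vectors are in *general position*, meaning that any $N$ of them are independent, then $b_j=\binom{m-1}{j}$.

Fix a unit vector $x$ with $[x]\in M$ and an orthonormal basis $u_1,\dots,u_n$ of $x^\perp$. We use the chart $\xi\mapsto[x+\sum_l\xi_lu_l]$ and put $\beta_i=(a_i^*u_l/a_i^*x)_l\in\mathbb C^n$. For $w\in\mathbb R^m$ let
$$g_x(w)=\sum_iw_i\beta_i,\qquad B_x(w)=\sum_iw_i\beta_i\beta_i^T .$$
In the chart, $\mathcal F$ equals $\ln(1+|\xi|^2)-\sum_iy_i\ln|1+\beta_i^T\xi|^2$ up to a constant. With $g=g_x(y)$ and $B=B_x(y)$ this gives
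$$\mathcal F=\text{const}-2\operatorname{Re}(g^T\xi)+|\xi|^2+\operatorname{Re}(\xi^TB\xi)+O(|\xi|^3).\tag{3}$$

So $[x]$ is fixed if and only if $g=0$. In that case the Hessian has eigenvalues $2(1\pm\sigma_l)$, where $\sigma_1\ge\dots\ge\sigma_n$ are the singular values of $B$. The index is the number of $\sigma_l>1$, and is at most $n$.

The linearization of (1) on pure states is $\xi\mapsto(1-\alpha)\xi-\alpha\overline{B\xi}$, with eigenvalues $1-\alpha(1\pm\sigma_l)$. Hence, for every step size, a nondegenerate pure fixed point attracts all nearby pure states exactly if its index is zero. We write $c_j$ for the number of pure fixed points of index $j$.

The closest earlier result concerns real vectors and real parameters. Friedman, Sturmfels and Wiesmann [5] show that the likelihood of such a squared linear model has, for generic data, one critical point in each of the $\pi(1)/2$ regions of the real arrangement, and that all are local maxima. For complex states $M$ is connected, and the critical equations are not holomorphic. We will see that $\pi(1)/2$ becomes a lower bound, and that the expected number of local maxima stays bounded as outcomes are added.

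Applying Morse theory to logarithmic potentials is a known method, see [2] for arrangements and [13] for gravitational lenses. Our upper bound combines the Kac–Rice formula, used for critical points of random holomorphic sections in [4], with the relation between polar maps and Betti numbers found in [3, 8].

## 2 Examples for a single qubit

We begin with the six-state measurement used in [11] and the data $y_i=1/6$. For a pure state with Bloch vector $s$ we have
$$\mathcal F=\text{const}-\tfrac16\sum_{l=1}^3\ln(1-s_l^2).$$
The critical points satisfy $s_l/(1-s_l^2)=\lambda s_l$, so their nonzero coordinates have equal modulus. Eight points have three nonzero coordinates and twelve have two. The points with one nonzero coordinate are not in $M$. There are therefore exactly 20 spurious fixed points.

This is the largest possible number for six outcomes, because for a qubit the fixed point equation has the form of a gravitational lens equation.

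**Proposition 2.1.** *For $N=2$, rank-one effects and all data, the number of pure fixed points lies between $m$ and $5m-10$.*

*Proof.* A pure state $[x]\in M$ is fixed exactly if the row vector $\sum_iy_ia_i^*/(a_i^*x)$ is proportional to $x^*$. After multiplication by $\prod_ia_i^*x$, its two entries are forms of degree $m-1\ge3$. They have no common zero: on $M$ the row vector takes the value one on $x$, and where $a_i^*x=0$ the product is a nonzero multiple of $a_i^*$.

Choose an orthonormal basis with $[0:1]\notin M$. Then each fixed point $[1:z]$ solves $\overline{h(z)}=z$ for a rational function $h$ of degree $m-1$. Khavinson and Neumann [9, Theorem 1] proved that for degree $d>1$ such an equation has at most $5d-5$ solutions. This gives the upper bound and shows that the critical points are isolated.

By (3) the Hessian always has a positive eigenvalue. The splitting lemma then shows that the gradient has local degree $-1$, $0$ or $1$ at each critical point. Since $\mathcal F$ tends to infinity at the $m$ punctures of $M$, these degrees sum to $\chi(M)=2-m$. A minimum on $M$ has degree one, so at least $m-1$ further points have degree $-1$. ∎

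In particular, each data set of [11, Section 2] with a full rank solution has at least five spurious fixed points besides the one constructed there.

## 3 The number of pure fixed points

### 3.1 A lower bound for almost all data

We first show that regularity is typical. This lemma holds for effects of any rank.

**Lemma 3.1.** *Almost all data and almost all exact data are regular. Regular data have finitely many fixed points.*

*Proof.* Let $Y$ be either of the two sets of data and let $T\rho>0$. The linear map $\delta\mapsto T^*(T\delta/T\rho)$ is positive definite on $\operatorname{Herm}(N)$, and the inner product of its value with $\rho$ is $\operatorname{tr}\delta$. It therefore maps the traceless matrices onto $\{Q:\operatorname{tr}(Q\rho)=0\}$. Consequently $(\rho,y)\mapsto(\rho,Q(\rho))$, with $\rho\in\mathcal D^r$ and $y\in Y$, is a submersion into the vector bundle
$$\mathcal B=\{(\rho,Q):\rho\in\mathcal D^r,\ \operatorname{tr}(Q\rho)=0\}.$$

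Let $\mathcal B_0$ be the subbundle given by $Q\rho=0$. The quotient $\mathcal B/\mathcal B_0$ is the cotangent bundle of $\mathcal D^r$, and the section $Q(\rho)$ represents $d\mathcal F$. By parametric transversality, this section is transverse to $\mathcal B_0$ for almost every $y$. This is nondegeneracy.

The pairs in $\mathcal B_0$ with a zero or multiple eigenvalue on $\ker\rho$ form finitely many submanifolds of $\mathcal B$ of codimension greater than $\dim\mathcal D^r$. For almost every $y$ the section misses them. Finally, for regular data the fixed points of rank $r$ form a discrete semialgebraic set, which is finite. ∎

Next we show that completeness alone forces large Betti numbers.

**Lemma 3.2.** *For every $1\le l\le N$ we have $\pi(1)\ge\binom{l^2+N-l}{N-l}$.*

*Proof.* For a finite set $\mathcal A$ of lines in $\mathbb C^N$, let $\nu(\mathcal A)$ be the value at one of the polynomial $\pi$ in (2). It satisfies $\nu\ge1$ and the deletion–restriction identity [12]
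$$\nu(\mathcal A)=\nu(\mathcal A\setminus a)+\nu(\mathcal A/a).$$
Here $\mathcal A/a$ is the set of distinct lines obtained by projecting the other lines onto $a^\perp$.

Suppose that the projectors onto the lines of $\mathcal A$ span a subspace of codimension at most $c$ in $\operatorname{Herm}(N)$, where $0\le c\le l^2$ and $l\le N$. We claim that
$$\nu(\mathcal A)\ge\binom{(N-l)+(l^2-c)}{N-l}.$$
This is trivial if $N=l$ or $c=l^2$. Otherwise $c<N^2$, so $\mathcal A$ contains a line $a$. The set $\mathcal A\setminus a$ satisfies the hypothesis with $(N,c+1)$. The set $\mathcal A/a$ satisfies it with $(N-1,c)$, because compression to $a^\perp$ maps $\operatorname{Herm}(N)$ onto $\operatorname{Herm}(N-1)$.

The claim follows by induction on $(N-l)+(l^2-c)$ and Pascal's rule. A complete measurement has $c=0$. ∎

**Theorem 3.3.** *For rank-one effects and regular data,*
$$c_j\ge b_j\quad(0\le j\le n),\qquad \sum_j(-1)^j(c_j-b_j)=0.\tag{4}$$
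*In particular, the number of spurious fixed points is at least*
$$\frac{\pi(1)}2-1\ \ge\ \frac12\max_{1\le l\le N}\binom{l^2+N-l}{N-l}-1\ \ge\ N^{(1-o(1))N}\qquad(N\to\infty).$$

*Proof.* The function $\mathcal F$ is nonnegative and proper on $M$, and it has finitely many critical points, all nondegenerate. So (4) consists of the Morse inequalities and the Euler characteristic identity. By (2) we have $\sum_jb_j=\pi(1)/2$, and at most one fixed point is not spurious.

Now apply Lemma 3.2. For $l=\lceil N/\ln N\rceil$ and large $N$, the binomial coefficient is at least $(l^2/N)^{N-l}\ge(N/\ln^2N)^{N-l}$. ∎

For four qubits, $N=16$ and $l=8$ give more than $5\cdot10^9$ spurious fixed points. This holds for every complete rank-one measurement and almost all data, including almost all exact data.

### 3.2 A matching upper bound for random states

The Morse inequalities can be far from equality. In the example of Section 2 the eight points are minima on $M$, while $b_0=1$. We now show that such an excess is limited on average over the true state.

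Let $\kappa>0$ be the *frame bound* of the measurement, the largest number such that
$$\sum_i\frac{(\operatorname{tr}E_i\delta)^2}{\operatorname{tr}E_i}\ge\kappa\|\delta\|_F^2\qquad\text{for all traceless }\delta\in\operatorname{Herm}(N).$$
The Cauchy–Schwarz inequality gives $\kappa\le1$.

Fix $j\in\{0,\dots,n\}$. Let $\Phi_x(w)$ be the sum of the squared moduli of the $j\times j$ minors of $B_x(w)-g_x(w)g_x(w)^T$, with $\Phi_x=1$ for $j=0$. This is a nonnegative polynomial in $w$ of degree at most $4n$. It equals the $j$-th elementary symmetric polynomial $e_j$ of the squared singular values of that matrix. Let $\mu$ be the Fubini–Study probability measure on $\mathbb{CP}^n$.

The following estimate holds for weights of any sign, which we will need.

**Lemma 3.4.** *For every $w\in\mathbb R^m$ with sum one,*
$$\int_M\Phi_x(w)\,\mathbf 1_{\{|g_x(w)|\le1\}}\,d\mu(x)\le4^j\binom nj b_j .$$

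*Proof.* Consider the holomorphic map
$$\Psi([x])=\Big[\sum_i\frac{w_i\,a_i^*}{a_i^*x}\Big]$$
from $M$ to the dual projective space. It is well defined because the sum takes the value one on $x$. Let $s_1,\dots,s_n$ be the singular values of its differential in the Fubini–Study metrics.

In the chart of Section 1.2, with $g=g_x(w)$ and $B=B_x(w)$, the map has the affine expression
$$\xi\mapsto g-(B-gg^T)\xi+O(|\xi|^2).$$
At the point $g$, Fubini–Study length is at least $(1+|g|^2)^{-1}$ times Euclidean length. Therefore $\Phi_x(w)\le4^je_j(s_1^2,\dots,s_n^2)$ whenever $|g|\le1$.

Normalize the Fubini–Study forms by $\int\omega^n=1$. Then
$$\int_Me_j(s_1^2,\dots,s_n^2)\,d\mu=\binom nj\int_M\Psi^*\omega^j\wedge\omega^{n-j}.$$
Each power of $\omega$ is the unitary average of the linear subspaces of that codimension (Crofton's formula). So the last integral is the average number of solutions of
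$$[x]\in M\cap\mathbb P(L),\qquad\sum_i\frac{w_i\,a_i^*u}{a_i^*x}=0\quad\text{for all }u\in U,\tag{5}$$
where $L,U\subseteq\mathbb C^N$ are independent, uniformly distributed subspaces of dimensions $j+1$ and $j$. By Sard's theorem the solutions are almost surely isolated. It remains to show that there are at most $b_j$ of them. For $j=0$ this is clear.

For $j\ge1$, the map $[x]\mapsto[(1/a_i^*x)_i]$ identifies $M\cap\mathbb P(L)$ with an open subset of a projective variety $X_L\subseteq\mathbb{CP}^{m-1}$. In these coordinates the equations (5) are linear. By Bézout's inequality they have at most $\deg X_L$ isolated solutions.

By Proudfoot and Speyer [14, Lemma 2], $\deg X_L$ is the value at $(1,0)$ of the Tutte polynomial of the arrangement restricted to $L$. This value is the leading coefficient of the polynomial $\pi_L$ defined as in (2). For generic $L$ we have
$$\pi_L(t)=\sum_S(-1)^{|S|}(-t)^{\min(\operatorname{rk}S,\,j+1)}.$$
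This polynomial has degree $j+1$, vanishes at $-1$, and agrees with $\pi$ up to degree $j$. Dividing by $1+t$ and comparing with (2) shows that its leading coefficient is $b_j$. ∎

The second ingredient is that changing the true state moves the gradient in every direction. Let $\mathcal H$ be the affine space of Hermitian matrices of trace one, with the Frobenius metric. We regard $\mathbb C^n$ as $\mathbb R^{2n}$.

**Lemma 3.5.** *For every $[x]\in M$, the affine map $\gamma_x:\mathcal H\to\mathbb C^n$, $\gamma_x(\rho)=g_x(T\rho)$, is onto. All $2n$ singular values of its linear part are at least $\kappa/\sqrt2$.*

*Proof.* Given $\xi\in\mathbb C^n$, put $u=\sum_l\xi_lu_l$ and $\delta=xu^*+ux^*$. Then $\delta$ is traceless and $\|\delta\|_F=\sqrt2|\xi|$. Since $|a_i^*x|^2\le\operatorname{tr}E_i$, we get
$$\operatorname{Re}\big(g_x(T\delta)^T\xi\big)=\frac12\sum_i\frac{(a_i^*\delta a_i)^2}{|a_i^*x|^2}\ge\frac\kappa2\|\delta\|_F^2=\frac{\kappa}{\sqrt2}\|\delta\|_F|\xi| .$$
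So the adjoint of the linear part is bounded below by $\kappa/\sqrt2$. ∎

**Theorem 3.6.** *Let the effects have rank one. Let $\rho_0$ be random, with density at most $\Gamma$ relative to the uniform (Hilbert–Schmidt) probability measure on $\mathcal D$, and let $y=T\rho_0$. Then*
$$b_j\le\mathbb E\,c_j\le C_N\,\Gamma\,\kappa^{-2n}\,b_j\qquad(0\le j\le n),$$
*where $C_N$ depends only on $N$.*

*Proof.* The data are almost surely regular, so the lower bound is Theorem 3.3. Below, $C$ denotes constants that depend only on $N$.

Let $Z_x=\gamma_x^{-1}(0)$, let $J_x$ be the product of the singular values in Lemma 3.5, and let $f\le C\Gamma$ be the Lebesgue density of $\rho_0$ on $\mathcal H$. Apply the coarea formula to the two projections of the manifold $\{([x],\rho):\rho\in Z_x\}$. Together with (3) this gives the Kac–Rice formula [1, Chapter 6]
$$\mathbb E\,c_j=C\int_M\int_{Z_x\cap\mathcal D}f(\rho)\,\mathbf 1_{\{\text{index }j\}}\prod_{l=1}^n|1-\sigma_l^2|\,\frac{d\rho}{J_x}\,d\mu(x),$$
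where $\sigma_l$ are the singular values of $B_x(T\rho)$. At a point of index $j$ we have $g=0$, and exactly $\sigma_1,\dots,\sigma_j$ exceed one. Hence
$$\prod_l|1-\sigma_l^2|\le\sigma_1^2\cdots\sigma_j^2\le\Phi_x(T\rho).$$

We cannot yet use Lemma 3.4, because the set $Z_x$ moves with $x$. We therefore thicken it. Let $L_x$ be the right inverse of the linear part of $\gamma_x$ whose range is orthogonal to $Z_x$. By Lemma 3.5, $\|L_x\|\le\sqrt2/\kappa$.

By equivalence of norms and scaling, every nonnegative polynomial $P$ of degree at most $4n$ on $\mathbb R^{2n}$ satisfies
$$P(0)\le C\kappa^{-2n}\int_{|v|\le\kappa}P(v)\,dv .$$
We apply this to $P(v)=\Phi_x(T(\rho+L_xv))$.

The map $(\rho,v)\mapsto\rho'=\rho+L_xv$ is a bijection from $Z_x\times\mathbb C^n$ onto $\mathcal H$ with Jacobian $1/J_x$, and $\gamma_x(\rho')=v$. If $\rho\in\mathcal D$ and $|v|\le\kappa$, then $\|\rho'\|_F\le1+\sqrt2<3$ and $|\gamma_x(\rho')|\le1$. Thus
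$$\int_{Z_x\cap\mathcal D}\Phi_x(T\rho)\,\frac{d\rho}{J_x}\le C\kappa^{-2n}\int_{\rho'\in\mathcal H,\ \|\rho'\|_F\le3}\Phi_x(T\rho')\,\mathbf 1_{\{|g_x(T\rho')|\le1\}}\,d\rho' .$$
The domain on the right is independent of $x$, and the entries of $T\rho'$ sum to one. Integrate over $M$, exchange the integrals and apply Lemma 3.4 with $w=T\rho'$. ∎

In general position the top Betti number dominates, and the unspecified constant disappears from the leading term.

**Corollary 3.7.** *In the setting of Theorem 3.6, the expected number of attracting pure fixed points is at most $C_N\Gamma\kappa^{-2n}$, whatever the number of outcomes. If the $a_i$ are in general position, then*
$$\mathbb E\,\Big|\sum_jc_j-\frac{m^{N-1}}{(N-1)!}\Big|\le C'_N\,\Gamma\,\kappa^{-2n}\,m^{N-2},$$
*where $C'_N$ depends only on $N$.*

*Proof.* The first statement is the case $j=0$, since $b_0=1$. For the second, (4) gives $c_n-b_n\le\sum_{j<n}(c_j-b_j)$, and so
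$$0\le\sum_j(c_j-b_j)\le2\sum_{j<n}c_j .$$
Take expectations and use Theorem 3.6 with $b_j=\binom{m-1}j$. We also use $\sum_jb_j=m^n/n!+O(m^{n-1})$ and $\Gamma\kappa^{-2n}\ge1$. ∎

The frame bound need not deteriorate as $m$ grows. For example, take independent Haar-distributed unit vectors $v_i$ and put $a_i=(\sum_kv_kv_k^*)^{-1/2}v_i$. These are almost surely in general position, and $\kappa\to1/(N+1)$ by the law of large numbers.

## 4 Fixed points of higher rank

We now allow effects of arbitrary rank and assume that the data are regular. The manifolds $\mathcal D^r$ have matrices of lower rank in their closure, so the argument of Theorem 3.3 does not apply directly. We work with subspaces instead.

For $1\le k<N$, let $\Omega_k$ be the open subset of the Grassmannian of $k$-dimensional subspaces $V\subset\mathbb C^N$ that lie in no $\ker E_i$. For $V\in\Omega_k$, let $\rho_V$ be the unique minimizer of $\mathcal F$ among density matrices with range in $V$. Put $\varphi(V)=\mathcal F(\rho_V)$ and $Q_V=Q(\rho_V)$. If $P$ is the orthogonal projection onto $V$, then $\rho_V$ is characterized by
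$$PQ_V\rho_V=0,\qquad PQ_VP\succeq0.\tag{6}$$

By uniqueness, $\rho_V$ is continuous in $V$. The tangent space at $V$ is $\operatorname{Hom}(V,V^\perp)$, and we define a continuous vector field by
$$\Theta(V)=(I-P)Q_V|_V .$$
By Danskin's theorem $\varphi$ is continuously differentiable, with
$$d\varphi(K)=2\operatorname{Re}\operatorname{tr}\big(K^*\Theta(V)\rho_V\big).\tag{7}$$

**Lemma 4.1.** *The zeros of $\Theta$ are the spaces $V_0=\operatorname{ran}\rho\oplus W$, where $\rho$ is a fixed point and $W$ is spanned by $k-r(\rho)$ eigenvectors of $Q(\rho)$ with positive eigenvalues. Such a zero has $\rho_{V_0}=\rho$ and local degree $(-1)^{\operatorname{ind}(\rho)}$.*

*Proof.* We have $\Theta(V)=0$ exactly if $V$ is invariant under $Q_V$. The description of the zeros then follows from (6) and regularity. Fix such a zero and write $U=\operatorname{ran}\rho$, $Q=Q(\rho)$, $r=r(\rho)$ and $\rho=XX^*$ with $X\in\mathbb C^{N\times r}$.

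We first show that $\rho_V$ is smooth near $V_0$. A tangent vector at $\rho$ to the rank-$r$ density matrices with range in $V_0$ has the form $\delta=XY^*+YX^*$, with $\operatorname{ran}Y\subseteq V_0$ and $\operatorname{tr}\delta=0$. Differentiating $\mathcal F$ twice along the normalized curve $(X+tY)(X+tY)^*$ gives
$$\sum_iy_i\frac{(T\delta)_i^2}{(T\rho)_i^2}+2\operatorname{tr}(Y^*QY).\tag{8}$$
This is positive for $\delta\neq0$, since $Q\succeq0$ on $V_0$. By the implicit function theorem, $\rho$ continues to a smooth critical point of $\mathcal F$ among the rank-$r$ density matrices with range in $V$.

At that point the compression of $Q(\cdot)$ to $V$ has $r$ zero eigenvalues. The other $k-r$ remain positive by continuity. So (6) holds and the point is $\rho_V$.

Now decompose the tangent space at $V_0$ as
$$\operatorname{Hom}(U,V_0^\perp)\oplus\operatorname{Hom}(W,V_0^\perp).$$
For nearby $V$ that contain $U$, (6) gives $\rho_V=\rho$. Hence $D\Theta$ preserves the second summand and acts there by $K\mapsto QK-KQ$. This map is complex linear, and it is invertible because the eigenvalues of $Q$ on $\ker\rho$ are simple. Its real determinant is positive.

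The sign of $\det D\Theta$ is therefore the sign of the determinant of the diagonal block on $\operatorname{Hom}(U,V_0^\perp)$. By (7) and $\Theta(V_0)=0$, this block followed by right multiplication with $2\rho|_U$ is the Hessian of $\varphi$ on that summand. The multiplication is again complex linear and invertible, so it does not affect the sign.

Finally, every density matrix of rank $r$ near $\rho$ has its range in exactly one space $V(K)=\operatorname{graph}(K)\oplus W$ with small $K\in\operatorname{Hom}(U,V_0^\perp)$. This fibres a neighbourhood of $\rho$ in $\mathcal D^r$ over $K$, and $\varphi(V(K))$ is the minimum of $\mathcal F$ on the fibre. Its Hessian is thus the Schur complement of the positive definite block (8) in the Hessian of $\mathcal F$ on $\mathcal D^r$. It is nondegenerate and has index $\operatorname{ind}(\rho)$. ∎

**Theorem 4.2.** *For effects of arbitrary rank and regular data, the following polynomial identity holds, where the first sum runs over all fixed points:*
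$$\sum_\rho(-1)^{\operatorname{ind}(\rho)}z^{r(\rho)}(1-z)^{q(\rho)}=\sum_{S\subseteq\{1,\dots,m\}}(-1)^{|S|}(1-z)^{\operatorname{rk}S}.$$
*Equivalently, for $1\le k\le N$,*
$$\sum_\rho(-1)^{\operatorname{ind}(\rho)}\binom{p(\rho)}{k-r(\rho)}=\chi_k:=\sum_S(-1)^{|S|}\binom{N-\operatorname{rk}S}{k}.\tag{9}$$

*Proof.* For $k=N$ only the minimizer and $S=\emptyset$ contribute, and both sides of (9) equal one. Let $k<N$.

The function $\varphi$ is proper on $\Omega_k$, because $\varphi(V)\ge-y_i\ln\operatorname{tr}(E_iP)$ for each $i$. By (6) and (7),
$$d\varphi(\Theta(V))=2\|Q_V\rho_V^{1/2}\|_F^2 .$$
This is positive unless $\rho_V$ is a fixed point. There are finitely many fixed points, so it is positive whenever $\varphi(V)$ is large.

A large sublevel set of $\varphi$ is therefore a compact deformation retract of $\Omega_k$, and $\Theta$ points outwards on its boundary. By the Poincaré–Hopf theorem and Lemma 4.1, the left side of (9) equals $\chi(\Omega_k)$.

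Since $\Omega_k$ has even dimension, its Euler characteristic equals the compactly supported one, which is additive. The spaces $V$ contained in $\bigcap_{i\in S}\ker E_i$ form a Grassmannian with Euler characteristic $\binom{N-\operatorname{rk}S}k$. Inclusion–exclusion gives $\chi(\Omega_k)=\chi_k$, which proves (9).

For $k=0$ both sides of (9) vanish. Multiply (9) by $z^k(1-z)^{N-k}$, sum over $0\le k\le N$ and use $r+p+q=N$. This gives the polynomial identity, and comparing coefficients in the same basis gives the converse. ∎

The right side does not depend on the data. The exponent $q(\rho)$ counts the eigenvalues that violate the optimality criterion of [11]. For rank-one effects, for instance, $\chi_{N-1}=N-m$, and the minimizer contributes a nonnegative term to (9). So at least $m-N$ spurious fixed points violate the criterion in exactly one eigenvalue.

For some measurements the identity separates the ranks. Following Scott [16], a measurement with rank-one effects is *tight* if
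$$\sum_i\frac{\operatorname{tr}(E_i\delta)}{\operatorname{tr}E_i}\,E_i=\frac{\delta+\operatorname{tr}(\delta)I}{N+1}\qquad\text{for all }\delta\in\operatorname{Herm}(N).$$
Complete sets of mutually unbiased bases and symmetric informationally complete measurements are tight.

**Corollary 4.3.** *Let the measurement be tight, and let $y=T\rho_0$ be regular with $\rho_0\succ I/(N+1)$. Then for each $1\le k<N$ there are at least $|\chi_k|$ spurious fixed points of rank exactly $k$. If the $a_i$ are in general position, then $|\chi_k|=\binom{m-k-1}{N-k}$.*

*Proof.* Let $\rho$ be a fixed point and $v\in\ker\rho$ a unit vector. Put $t_i=v^*E_iv$, so that $\sum_it_i=1$. The Cauchy–Schwarz inequality and tightness give
$$1\le\Big(\sum_i\frac{t_i\operatorname{tr}E_i}{(T\rho)_i}\Big)\Big(\sum_i\frac{t_i(T\rho)_i}{\operatorname{tr}E_i}\Big)=\frac1{N+1}\sum_i\frac{t_i\operatorname{tr}E_i}{(T\rho)_i}<v^*R(\rho)v .$$
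The last step uses $y_i>\operatorname{tr}E_i/(N+1)$. Hence $p(\rho)=0$ for every fixed point, and only those of rank $k$ contribute to (9).

In general position,
$$\chi_k=\sum_{j=0}^{N-k}(-1)^j\binom mj\binom{N-j}k,$$
which is the coefficient of $t^{N-k}$ in $(1-t)^{m-k-1}$. ∎

## 5 Conclusions

For complete rank-one measurements, almost all data have a number of spurious fixed points that is superexponential in the dimension. For exact data from a random state, the topological lower bound for pure fixed points has the correct order in every Morse index. In general position it also has the correct leading constant. At fixed dimension, density bound and frame bound, adding outcomes creates many saddle points while the expected number of attracting pure states stays bounded.

Two limitations remain. For ranks between $2$ and $N-1$ we have an exact signed count and lower bounds, but no matching upper bound. Also, the superexponential bound needs rank-one effects. For positive definite effects, such as those of the binned homodyne experiments in [11], the right side in Theorem 4.2 reduces to $1-(1-z)^N$. The fixed points of regular rank-one data survive sufficiently small perturbations of the effects, but we have not determined how much binning or detector noise removes them.

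## References

[1] J.-M. Azaïs and M. Wschebor. *Level Sets and Extrema of Random Processes and Fields*. Wiley, 2009.

[2] P. Breiding, B. Sturmfels, and K. Wang. Computing arrangements of hypersurfaces. arXiv:2409.09622, 2024.

[3] A. Dimca and S. Papadima. Hypersurface complements, Milnor fibers and higher homotopy groups of arrangements. *Ann. of Math.*, 158:473–507, 2003.

[4] M. R. Douglas, B. Shiffman, and S. Zelditch. Critical points and supersymmetric vacua I. *Comm. Math. Phys.*, 252:325–358, 2004.

[5] H. Friedman, B. Sturmfels, and M. Wiesmann. Squared linear models. arXiv:2505.19351, 2025.

[6] D. S. Gonçalves, M. A. Gomes-Ruggiero, and C. Lavor. Global convergence of diluted iterations in maximum-likelihood quantum tomography. *Quantum Inf. Comput.*, 14:966–980, 2014.

[7] Z. Hradil, J. Řeháček, J. Fiurášek, and M. Ježek. Maximum-likelihood methods in quantum mechanics. In *Quantum State Estimation*, pages 59–112. Springer, 2004.

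[8] J. Huh. Milnor numbers of projective hypersurfaces and the chromatic polynomial of graphs. *J. Amer. Math. Soc.*, 25:907–927, 2012.

[9] D. Khavinson and G. Neumann. On the number of zeros of certain rational harmonic functions. *Proc. Amer. Math. Soc.*, 134:1077–1085, 2006.

[10] A. I. Lvovsky. Iterative maximum-likelihood reconstruction in quantum homodyne tomography. *J. Opt. B*, 6:S556, 2004.

[11] F. Oberender. On spurious fixed points in iterative maximum likelihood reconstruction for quantum tomography. arXiv:2508.14549, 2025.

[12] P. Orlik and H. Terao. *Arrangements of Hyperplanes*. Springer, 1992.

[13] A. O. Petters. Morse theory and gravitational microlensing. *J. Math. Phys.*, 33:1915–1931, 1992.

[14] N. Proudfoot and D. Speyer. A broken circuit ring. *Beiträge Algebra Geom.*, 47:161–166, 2006.

[15] J. Řeháček, Z. Hradil, E. Knill, and A. I. Lvovsky. Diluted maximum-likelihood algorithm for quantum tomography. *Phys. Rev. A*, 75:042108, 2007.

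[16] A. J. Scott. Tight informationally complete quantum measurements. *J. Phys. A*, 39:13507, 2006.
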